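# The Last Measurement in Compressive Sensing of Gaussian Mixtures: Hardness of the Phase Transition and Possible MMSE Decays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Renna, Calderbank, Carin and Rodrigues showed that a Gaussian mixture whose largest component rank is $s$ needs either $s$ or $s+1$ optimally designed measurements for the minimum mean-squared error (MMSE) to vanish with the noise. This paper shows that no polynomial-time rule can tell which, unless P = NP. We consider mixtures whose components all have rank $s$, and power-constrained kernels optimized for each noise level. For $s=1$, deciding whether one measurement suffices is NP-complete, and it remains NP-hard when the alternative is an error floor of constant size. For $s=2$, the problem is complete for the existential theory of the reals, even with zero means. We also find all possible decays of the optimal MMSE with $s$ measurements. At noise variance $\sigma^2$ it behaves as $\sigma^\alpha$ up to logarithmic factors, and for every $s\ge2$ the exponents that occur are exactly $2$ and the rationals in $[0,2s/(s+2)]$. For fixed $s\ge2$, the smallest positive exponent in dimension $n$ is $2^{-\Theta(n)}$. Finally, a mixture with no error floor can need a signal-to-noise ratio doubly exponential in $n$ to reach an error of order $1/n$.

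## I. Introduction

Compressive sensing recovers a structured signal from few linear measurements [2], [3]. The Gaussian mixture model (GMM) is an attractive description of such structure. It represents a union of affine subspaces, it fits image patches well, and its optimal decoder has a closed form [4], [5]. It is also a standard prior for the design of measurement kernels [6].

For this model, Renna, Calderbank, Carin and Rodrigues [1] located the MMSE phase transition, which is the least number of measurements that drives the error to zero at low noise. If $s$ is the largest rank of a class covariance, then $s$ measurements are necessary and $s+1$ are sufficient. This holds for random Gaussian kernels and for kernels that minimize the MMSE [1, Theorems 2, 3 and 6]. For a single Gaussian they gave the exact threshold, a water-filling formula for the optimal kernel, and the decay $\sigma^2$. For mixtures they observed the decays $\sigma$ and $\sigma^2$ numerically.

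One would like an equally complete description for mixtures at exactly $s$ measurements. This paper establishes the limits of any such description. For optimal kernels and classes of equal rank $s$, we prove the following:

- For $s=1$, locating the phase transition is NP-complete. It is NP-hard even to distinguish a zero error floor from a constant one (Theorem 1).
- For $s=2$ and zero means, locating it is complete for $\exists\mathbb R$, the class of problems reducible to the solvability of polynomial systems over the reals [7] (Theorem 2).
- For each $s\ge2$, the set of MMSE decay exponents at $s$ measurements is exactly $(\mathbb Q\cap[0,\frac{2s}{s+2}])\cup\{2\}$ (Theorems 3 and 4).
- For fixed $s\ge2$, a positive exponent can be exponentially small in the dimension, and no smaller. Doing without the last measurement can cost a doubly exponential amount of power (Theorems 3 and 4).

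The situation resembles edge coloring, where Vizing's theorem leaves two possible values and choosing between them is NP-complete [8].

The same gap of one measurement appears in the later theory of lossless analog compression [9]. For memoryless discrete-continuous sources in the large-system limit, optimized matrices do not move the threshold [10], but that limit cannot resolve a single measurement. Closest to our constructions is the work of Reboredo *et al.* [11], who reduce the number of measurements for *classification* by choosing rows that annihilate class subspaces. Our kernels approach such singular kernels without reaching them, because the signal must also be reconstructed. Known hardness results such as [12] concern the properties of a given matrix. We know of none for the phase transition of a given mixture.

Three ideas are borrowed from real algebraic geometry. Encoding equations by unit vectors in the plane comes from the theory of linkages [13], [14]. Forcing doubly exponential scales by repeated squaring is as in [15]. The removal of a quantifier over small $\varepsilon$ follows [16].

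Section II describes the model and a geometric criterion for the phase transition. Sections III and IV treat classes of rank one and rank two. Section V studies the decay, and Section VI concludes. Appendix A contains the basic lemmas, and Appendices B and C prove the decay theorems.

*Notation.* Matrices and vectors are boldface, $\top$ denotes transposition, and $\mathbf e_j$ is a coordinate vector. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on the kernel or on the noise level.

## II. System Model

We observe
$$\mathbf y=\mathbf\Phi\mathbf x+\mathbf w,\qquad \mathbf\Phi\in\mathbb R^{\ell\times n},\quad \mathbf w\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I_\ell),\tag{1}$$
with $\mathbf w$ independent of $\mathbf x$. The source belongs to class $k\in\{1,\dots,K\}$ with probability $\pi_k>0$. In that class,
$$\mathbf x=\boldsymbol\mu_k+\mathbf A_k\mathbf g,\qquad \mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_s),$$
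where $\mathbf A_k\in\mathbb R^{n\times s}$ has rank $s\ge1$. We call this a *rank-$s$ mixture*. The support of class $k$ is $S_k=\boldsymbol\mu_k+\mathrm{Im}\,\mathbf A_k$. In complexity statements, the input is the list of rational $\pi_k,\boldsymbol\mu_k,\mathbf A_k$.

The design problem of [1] is
$$\mathrm{MMSE}^\star_\ell(\sigma^2)=\min_{\mathrm{tr}(\mathbf\Phi\mathbf\Phi^\top)\le\ell}\mathrm{MMSE}(\sigma^2,\mathbf\Phi),\tag{2}$$
where $\mathrm{MMSE}(\sigma^2,\mathbf\Phi)=\mathbb E\|\mathbf x-\mathbb E[\mathbf x|\mathbf y]\|^2$. As with water-filling, the minimizer depends on $\sigma$. Let $\ell^\star$ be the least $\ell$ for which (2) tends to zero as $\sigma\to0$. By [1, Theorem 6], $\ell^\star\in\{s,s+1\}$. From now on, $\ell=s$.

A kernel is *regular* if every $\mathbf B_k=\mathbf\Phi\mathbf A_k$ is invertible. For $\sigma>0$ the MMSE is continuous in $\mathbf\Phi$. It is therefore enough to prove lower bounds on a dense set of kernels, such as the regular ones. For a regular kernel, put $\mathbf C_k=\mathbf B_k\mathbf B_k^\top$ and $\boldsymbol\delta_{km}=\mathbf\Phi(\boldsymbol\mu_k-\boldsymbol\mu_m)$, and define
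$$\kappa_{km}^2=\frac{\min\{\det\mathbf C_k,\det\mathbf C_m\}}{\det(\mathbf C_k+\mathbf C_m)},\qquad d_{km}^2=\boldsymbol\delta_{km}^\top(\mathbf C_k+\mathbf C_m)^{-1}\boldsymbol\delta_{km}.$$
The volume ratio $\kappa_{km}\in(0,1]$ and the offset $d_{km}\ge0$ are unchanged when $\mathbf\Phi$ is multiplied on the left by an invertible matrix. We also write
$$\lambda(\mathbf\Phi)=\min_k\lambda_{\min}(\mathbf C_k),\qquad \kappa(\mathbf\Phi,\Lambda)=\max\{\kappa_{km}:S_k\ne S_m,\ d_{km}\le\Lambda\},$$
where an empty maximum is zero. The next two lemmas are proved in Appendix A.

**Lemma 1.** *Let $\mathbf\Phi$ be regular, and let $E_k$ be the mean-squared error of an arbitrary estimator conditioned on class $k$. Then*
$$E_k\ge\lambda_{\min}(\mathbf A_k^\top\mathbf A_k)\,\frac{\sigma^2}{\sigma^2+\lambda_{\min}(\mathbf C_k)}.\tag{3}$$
*If $S_k\neq S_m$, then*
$$E_k+E_m\ge c\,\kappa_{km}\,e^{-d_{km}^2/2},\tag{4}$$
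*where $c$ depends only on the two classes, up to an isometry of $\mathbb R^n$ and the addition of unused coordinates.*

**Lemma 2.** *For each rank-$s$ mixture there is a constant $C$ such that, for all regular $\mathbf\Phi$, $\sigma>0$ and $T\ge1$,*
$$\mathrm{MMSE}(\sigma^2,\mathbf\Phi)\le C\Big(\frac{\sigma^2}{\lambda(\mathbf\Phi)}+T^{s+2}\kappa(\mathbf\Phi,2T)+e^{-T^2/20}\Big).\tag{5}$$

Call a sequence of regular kernels *separating* if $\min\{\kappa_{km},1/d_{km}\}\to0$ whenever $S_k\ne S_m$.

**Lemma 3.** *A rank-$s$ mixture has $\ell^\star=s$ if and only if it has a separating sequence.*

*Proof.* By (4), any sequence of regular kernels whose MMSE tends to zero is separating. Conversely, rescale a separating sequence to meet the power constraint. In (5), first let $\sigma\to0$, then move along the sequence, and finally let $T\to\infty$. ∎

Both values of $\ell^\star$ occur. Two zero-mean classes on the axes of $\mathbb R^2$ are separated by the kernels $(1,\varepsilon)$ as $\varepsilon\to0$, although every fixed kernel has an error floor. Thus the agreement between random and optimal kernels found in [1] holds only to within one measurement. Three zero-mean classes on distinct lines of $\mathbb R^2$ cannot be separated, since a limit of unit rows annihilates at most one of the lines.

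## III. Rank-One Classes

We begin with the question of whether a single measurement suffices.

**Theorem 1.** *For the model (1) with a rank-one mixture, deciding whether $\ell^\star=1$ is NP-complete. Moreover, there is an absolute constant $c_0>0$ such that, for equiprobable rank-one mixtures with $\mathbb E\|\mathbf x\|^2\le8$, it is NP-hard to distinguish*
$$\lim_{\sigma\to0}\mathrm{MMSE}_1^\star(\sigma^2)=0\qquad\text{from}\qquad\inf_{\sigma>0}\mathrm{MMSE}_1^\star(\sigma^2)\ge c_0 .$$

*Proof.* We use the following form of the PCP theorem [17, Section 2.1]. Consider 3CNF formulas with three distinct variables in each clause and five occurrences of each variable. For some $\eta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\eta$ of the clauses.

Let the formula have $N$ clauses, and represent truth values by $\pm1$. Give each clause two new slack variables. The clause is satisfied exactly when the slacks can be chosen in $\{\pm1\}$ so that its three literals and two slacks sum to $1$.

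The signal space has a coordinate vector $\mathbf e_0$ and a coordinate vector $\mathbf e_j$ for each variable, slacks included. The classes come in pairs, which we call *gadgets*. Gadget number $\gamma$ has a further coordinate vector $\mathbf o_\gamma$ of its own.

- The gadget of variable $j$ has two classes with mean $\mathbf o_\gamma$ and factors $\mathbf e_j-\mathbf e_0$ and $\mathbf e_j+\mathbf e_0$.
- The gadget of a clause has two classes with means $\mathbf o_\gamma$ and $\mathbf o_\gamma+\mathbf e_0$. Both have the factor $\mathbf v=\pm\mathbf e_{j_1}\pm\mathbf e_{j_2}\pm\mathbf e_{j_3}+\mathbf e_{j_4}+\mathbf e_{j_5}-\mathbf e_0$. Here the signs are those of the literals, and $j_4,j_5$ are the slacks.

There are $K\le8N$ classes, and each has second moment at most $8$.

Suppose that the formula is satisfiable, and let $\xi_j\in\{\pm1\}$ solve all the clause equations. Set
$$\mathbf\Phi\mathbf e_0=1,\qquad\mathbf\Phi\mathbf e_j=\xi_j+\varepsilon,\qquad\mathbf\Phi\mathbf o_\gamma=\gamma/\varepsilon.$$
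Each $\mathbf\Phi\mathbf v$ is an odd multiple of $\varepsilon$, so the kernel is regular for small $\varepsilon>0$. As $\varepsilon\to0$, we have $\kappa\to0$ in each variable gadget. We have $d\to\infty$ in each clause gadget and between different gadgets. Lemma 3 gives $\ell^\star=1$.

Suppose instead that every assignment violates at least $\eta N$ clauses. Take any regular kernel with $\mathbf\Phi\mathbf e_0\ne0$, and put $\xi_j=\mathbf\Phi\mathbf e_j/\mathbf\Phi\mathbf e_0$.

Say that a variable gadget *fails* if $\xi_j$ is farther than $1/10$ from $\{\pm1\}$. It then has $d=0$ and $\kappa\ge1/22$. Say that a clause gadget *fails* if $|\mathbf\Phi\mathbf v|\ge|\mathbf\Phi\mathbf e_0|$. It then has $d\le1$ and $\kappa=2^{-1/2}$. There are only two gadgets up to isometry. By (4), each failed gadget therefore contributes at least $c/K$ to the MMSE, with $c$ absolute.

Round each $\xi_j$ to the nearest sign. If a clause is violated and none of its five variable gadgets fails, then $\mathbf\Phi\mathbf v/\mathbf\Phi\mathbf e_0\le-2+5/10$, so the clause gadget fails. Each gadget is involved in at most five clauses. Hence at least $\eta N/5$ gadgets fail, and the MMSE is at least $c\eta/40$.

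It remains to prove membership in NP. By Lemma 3 and scaling, $\ell^\star=1$ if and only if the following is feasible for arbitrarily small $\varepsilon>0$. Every $|\mathbf\Phi\mathbf A_k|$ is at least $1$, and every pair with different supports satisfies one of
$$|\mathbf\Phi\mathbf A_k|\le\varepsilon|\mathbf\Phi\mathbf A_m|,\qquad|\mathbf\Phi\mathbf A_m|\le\varepsilon|\mathbf\Phi\mathbf A_k|,\qquad|\mathbf\Phi\mathbf A_k|+|\mathbf\Phi\mathbf A_m|\le\varepsilon|\boldsymbol\delta_{km}|.$$
There are finitely many choices of the alternatives and of the signs inside the absolute values. So one choice works for arbitrarily small $\varepsilon$, and we take it as the certificate.

A certificate defines a system of linear inequalities in $\mathbf\Phi$. Its feasibility is determined by the signs of the minors of its augmented matrix. These minors are polynomials in $\varepsilon$ of polynomial degree and bit size, so their signs are constant on an interval $(0,2^{-\mathrm{poly}}]$. One linear program therefore verifies the certificate. ∎

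With one measurement there is nothing to adapt to. The hardness in Theorem 1 thus also holds for the online designs mentioned in [1, Section V].

## IV. Rank-Two Classes

With two measurements, kernel design can express arbitrary polynomial equations.

**Theorem 2.** *For the model (1) with a rank-$s$ mixture, deciding whether $\ell^\star=s$ belongs to $\exists\mathbb R$. The problem is $\exists\mathbb R$-complete under polynomial-time many-one reductions, already for equiprobable zero-mean mixtures with $s=2$.*

The proof occupies this section.

### A. Construction of the source

It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$ [18].

Enforce the range of each variable $x$ by $(x-5/4)^2+\tilde x^2=9/16$, with $\tilde x$ new. Replace $xy=1$ by $(x+y)^2-(x-y)^2=4$. Then introduce a new variable for every expression being squared and for every square. The resulting system $\mathcal E$ has two kinds of equations: squarings $t'=t^2$, and affine equations with bounded rational coefficients in one to three variables. All real solutions of $\mathcal E$ have entries in $[-16,16]$, and deciding whether one exists is $\exists\mathbb R$-hard.

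Introduce a complex unknown $z_0$, and two complex unknowns $z_t',z_t''$ for each variable $t$. List them all as $\mathbf z=(z_0,\dots,z_N)$. For an integer $M$ fixed below, the linear form
$$P_t=z_t'+\mathrm i z_t''-(1+\mathrm i)z_0$$
will represent $t/M$. Consider the following list of equations:

- **(a)** $|z_j|=|z_0|$, listed four times for each $j\ge1$.
- **(b)** $|z_0+\mathrm iP_t|=|z_0-\mathrm iP_t|$, for each variable $t$.
- **(c)** $|z_0+h|=|z_0-h|$ with $h=b_0z_0/M+\sum_tb_tP_t$, for each affine equation $b_0+\sum_tb_tt=0$.
- **(d)** $|z_0+P_{t'}/M|=|z_0-P_{t'}/M+2\mathrm iP_t|$, for each equation $t'=t^2$.

When $z_0=1$, equation (b) says that $P_t$ is real. Equations (c) and (d) then say that the numbers $t=MP_t$ solve $\mathcal E$.

Write the list as $|\mathbf f_k^\top\mathbf z|=|\mathbf g_k^\top\mathbf z|$ for $k=1,\dots,K-1$, and put
$$\omega_k=\frac{K+\mathrm ik}{K-\mathrm ik}.$$
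These are rational points of the unit circle. Their arguments lie in $(0,\pi/2)$ and differ pairwise by at least $1/K$. Take $M$ to be a sufficiently large absolute multiple of $K$.

Identify $\mathbb R^2$ with $\mathbb C$ and the signal space with $\mathbb C^{N+1}$. Let $u$ be a standard Gaussian vector in $\mathbb R^2$, and let $\bar u$ be its complex conjugate. The $K$ equiprobable classes are
$$\mathbf x=u\,\mathbf f_k+\omega_k\bar u\,\mathbf g_k\quad(k<K),\qquad\mathbf x=(u,0,\dots,0)\quad(k=K).$$
In each equation, $\mathbf f_k$ and $\mathbf g_k$ are linearly independent over $\mathbb C$. Hence every class has rank two, and $S_k\neq S_K$ for $k<K$. The four classes of type (a) for a given $j$ have different supports, because their $\omega_k$ differ.

### B. Necessary condition

We show that $\ell^\star=2$ implies that $\mathcal E$ is solvable. Take a separating sequence, and write its kernels in $2\times2$ blocks as $\mathbf\Phi=[\mathbf\Phi_0\ \cdots\ \mathbf\Phi_N]$. All offsets vanish, so $\kappa_{km}\to0$ whenever $S_k\ne S_m$.

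Fix $j\ge1$. By regularity, $[\mathbf\Phi_0\ \mathbf\Phi_j]$ has rank two. Multiply the kernel on the left so that this submatrix has orthonormal rows. Along a subsequence, it converges to a matrix $[\mathbf X\ \mathbf Y]$ of rank two.

For the four classes of type (a), $\mathbf B_k$ converges to $\mathbf Y+\mathbf X\mathbf R_k$, where $\mathbf R_k$ is the reflection $u\mapsto\omega_k\bar u$. If two of these limits were invertible, their volume ratio would not tend to zero. So at least three are singular. For every reflection $\mathbf R$,
$$\det(\mathbf Y+\mathbf X\mathbf R)=\det\mathbf Y-\det\mathbf X+\mathrm{tr}\big(\mathrm{adj}(\mathbf Y)\mathbf X\mathbf R\big).\tag{6}$$
The reflections form a circle in the plane of symmetric traceless matrices. The right side of (6) is an affine function on that plane. It vanishes at three points of the circle, so it vanishes identically. Therefore $\det\mathbf Y=\det\mathbf X$, and $\mathrm{adj}(\mathbf Y)\mathbf X$ is a scalar multiple of a rotation.

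Suppose that $\det\mathbf X=0$. Then this scalar is zero. The entries of $\mathrm{adj}(\mathbf Y)\mathbf X$ are, up to sign, the four mixed $2\times2$ minors of $[\mathbf X\ \mathbf Y]$. All six minors would thus vanish, contradicting rank two. Hence $\mathbf X$ and $\mathbf Y$ are invertible, and $\mathbf X^{-1}\mathbf Y$ is a rotation.

The matrix $\mathbf\Phi_0^{-1}\mathbf\Phi_j$ does not depend on the normalization. Along a common subsequence, it therefore converges for every $j$ to multiplication by a unit complex number $z_j$. Normalize $\mathbf\Phi_0=\mathbf I$ and set $z_0=1$. Then $\mathbf B_K=\mathbf I$, and for $k<K$ the matrix $\mathbf B_k$ converges to
$$u\longmapsto(\mathbf f_k^\top\mathbf z)\,u+\omega_k(\mathbf g_k^\top\mathbf z)\,\bar u.\tag{7}$$
This map has determinant $|\mathbf f_k^\top\mathbf z|^2-|\mathbf g_k^\top\mathbf z|^2$, which must vanish because $\kappa_{kK}\to0$. Thus $\mathbf z$ satisfies (a)–(d), and $\mathcal E$ is solvable.

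### C. Sufficient condition

Suppose that $\mathcal E$ has a solution, and set $z_0=1$. The map $(\varphi,\psi)\mapsto e^{\mathrm i\varphi}+\mathrm ie^{\mathrm i\psi}-(1+\mathrm i)$ is a local diffeomorphism at the origin. Since $|t|\le16$, we can choose unit numbers $z_t',z_t''=1+O(1/M)$ with $P_t=t/M$. Then (a)–(d) hold, and every $\mathbf f_k^\top\mathbf z$ and $\mathbf g_k^\top\mathbf z$ equals $1+O(1/M)$, with absolute implied constants.

Let $\mathbf\Phi^0$ be the kernel $\mathbf x\mapsto\mathbf z^\top\mathbf x$. For $k<K$, the map (7) has rank one. Its image is the line at angle
$$\tfrac12\arg\big(\omega_k(\mathbf f_k^\top\mathbf z)(\mathbf g_k^\top\mathbf z)\big)=\tfrac12\arg\omega_k+O(1/M).$$
By the choice of $M$, these lines are distinct. Class $K$ is mapped onto the whole plane.

Now take any regular kernels converging to $\mathbf\Phi^0$. For each pair of classes, $\min\{\det\mathbf C_k,\det\mathbf C_m\}\to0$, while $\det(\mathbf C_k+\mathbf C_m)$ has a positive limit. The sequence is separating, so $\ell^\star=2$.

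### D. Complexity of the phase transition

It remains to prove membership in $\exists\mathbb R$. Let $F(\varepsilon)$ state that some regular kernel satisfies $\kappa_{km}\le\varepsilon$ or $d_{km}\ge1/\varepsilon$ for every pair with different supports. Introduce Cholesky factors and partial products as auxiliary variables. Then $F$ is an existential formula of polynomial size and bounded degree.

The set of $\varepsilon>0$ satisfying $F$ is upward closed. By Lemma 3, its infimum is zero exactly when $\ell^\star=s$. By quantifier elimination (Lemma 4 in Appendix A), a positive infimum is a root of a nonzero integer polynomial with coefficients of bit size $2^{\mathrm{poly}}$. It therefore exceeds $\varepsilon_0=2^{-2^{r}}$ for a suitable $r$ polynomial in the input size. Hence $\ell^\star=s$ is equivalent to $F(\varepsilon_0)$, and $r$ squarings define $\varepsilon_0$ within the formula. This proves Theorem 2. ∎

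The proof also shows what a counterpart of water-filling would have to accomplish. When $\mathcal E$ is solvable, every low-noise limit of the normalized optimal kernels encodes a solution of $\mathcal E$.

## V. From the Phase Transition to the MMSE Decay

We now ask how quickly the error can vanish with $s$ measurements. The first result restricts the possible decays.

**Theorem 3.** *For the model (1) with a rank-$s$ mixture in $\mathbb R^n$, there are a rational number $\alpha$ and constants $c,C$ such that, for all sufficiently small $\sigma$,*
$$c\,\sigma^\alpha\le\mathrm{MMSE}_s^\star(\sigma^2)\le\sigma^\alpha\log^C(1/\sigma).$$
*Either $0\le\alpha\le2s/(s+2)$ or $\alpha=2$. The denominator of $\alpha$ is at most $(s+1)^{O(sn)}$, whatever the number of classes.*

*Proof.* See Appendix B. ∎

The second result shows that, for $s\geq2$, all of these decays occur.

**Theorem 4.** *Fix $s\ge2$. For all integers $P\ge Q\ge1$, there is an equiprobable rank-$s$ mixture with*
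$$\alpha=\frac{2sQ}{sQ+2P}.$$
*It has $n,K=O_s(1+\log P)$ and $\mathbb E\|\mathbf x\|^2\le s+3$, and all entries of $\boldsymbol\mu_k$ and $\mathbf A_k$ lie in $\{0,1\}$. For a constant $c_s>0$ depending only on $s$, it also satisfies*
$$\mathrm{MMSE}_s^\star(\sigma^2)<c_s/K\quad\Longrightarrow\quad1/\sigma^2\ge10^{P}.\tag{8}$$
*There is also a rank-$s$ mixture with $\alpha=0$.*

*Proof.* See Appendix C. ∎

For each fixed $s\ge2$, the two theorems have the following consequences:

- A single Gaussian has $\alpha=2$, and $P/Q$ ranges over all rationals that are at least $1$. The set of exponents is therefore exactly $(\mathbb Q\cap[0,\frac{2s}{s+2}])\cup\{2\}$.
- Taking $Q=1$ and $P=2^N$ gives $n=O(N)$. Hence the least positive exponent in dimension $n$ is $2^{-\Theta(n)}$.
- These same mixtures have no error floor. Yet an error below $c/N$ requires $1/\sigma^2\ge10^{2^N}$, which is exponentially many decibels.

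## VI. Conclusion

For optimal kernels, the accuracy of one measurement achieved in [1] is the best that a polynomial-time procedure can guarantee, unless P = NP. Resolving the last measurement is NP-complete for rank-one mixtures and $\exists\mathbb R$-complete for rank-two mixtures. When the last measurement can be saved and $s\ge2$, the error may decay with any rational exponent in $(0,2s/(s+2)]$, and the saving may cost doubly exponential power. Apart from Theorem 1, these results concern offline kernels. We have not determined the corresponding complexity or the set of exponents for online designs.

## Appendix A: Useful Lemmas

For a regular kernel, define
$$\psi_k(\mathbf y)=\|\mathbf B_k^{-1}(\mathbf y-\mathbf\Phi\boldsymbol\mu_k)\|^2,\qquad\mathbf r_k(\mathbf y)=\boldsymbol\mu_k+\mathbf A_k\mathbf B_k^{-1}(\mathbf y-\mathbf\Phi\boldsymbol\mu_k).$$
The map $\mathbf r_k$ inverts $\mathbf\Phi$ on $S_k$, so it depends on the class only through $S_k$. Put $\mathbf H=\mathbf C_k^{-1}+\mathbf C_m^{-1}$. Completing the square gives, for some $\mathbf y_0$,
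$$\psi_k(\mathbf y)+\psi_m(\mathbf y)=d_{km}^2+(\mathbf y-\mathbf y_0)^\top\mathbf H(\mathbf y-\mathbf y_0).\tag{9}$$
Let $\Omega_t$ be the ellipsoid on which the last term is at most $t^2$, and let $v_s$ be the volume of the unit ball. Since $\det\mathbf H=\det(\mathbf C_k+\mathbf C_m)/(\det\mathbf C_k\det\mathbf C_m)$,
$$\frac{\mathrm{vol}(\Omega_t)}{\max\{\det\mathbf C_k,\det\mathbf C_m\}^{1/2}}=v_st^s\kappa_{km}.\tag{10}$$

*Proof of Lemma 1.* The MMSE for class $k$ alone is $\mathrm{tr}\big(\mathbf A_k(\mathbf I+\mathbf B_k^\top\mathbf B_k/\sigma^2)^{-1}\mathbf A_k^\top\big)$, which gives (3).

Let $f_k$ be the density of $\mathbf\Phi\mathbf x$ in class $k$. Condition on the noise, and use $\|\mathbf r_k-\hat{\mathbf x}\|^2+\|\mathbf r_m-\hat{\mathbf x}\|^2\ge\frac12\|\mathbf r_k-\mathbf r_m\|^2$. This gives
$$E_k+E_m\ge\frac12\int_{\Omega_1}\min\{f_k,f_m\}\,\|\mathbf r_k-\mathbf r_m\|^2 .$$
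On $\Omega_1$, both $\psi_k$ and $\psi_m$ are at most $d_{km}^2+1$. By (10), it suffices to bound the average of $\|\mathbf r_k-\mathbf r_m\|^2$ over $\Omega_1$ from below, uniformly in $\mathbf\Phi$.

If $\mathrm{Im}\,\mathbf A_k=\mathrm{Im}\,\mathbf A_m$, the supports are parallel and distinct, and their distance provides the bound.

Otherwise, put $\mathbf X_k=\mathbf B_k^{-1}\mathbf H^{-1/2}$ and $\mathbf X_m=\mathbf B_m^{-1}\mathbf H^{-1/2}$. The average is at least $\|\mathbf A_k\mathbf X_k-\mathbf A_m\mathbf X_m\|_F^2/(s+2)$. The pair $(\mathbf X_k,\mathbf X_m)$ lies in the compact set defined by $\mathbf X_k^\top\mathbf X_k+\mathbf X_m^\top\mathbf X_m=\mathbf I$. Suppose that $\mathbf A_k\mathbf X_k=\mathbf A_m\mathbf X_m$ at some point of this set. Then $\mathbf X_k$ and $\mathbf X_m$ have the same null space, which must be trivial. Both are thus invertible, so $\mathrm{Im}\,\mathbf A_k=\mathrm{Im}\,\mathbf A_m$, a contradiction. The minimum over the compact set is therefore positive. ∎

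*Proof of Lemma 2.* The bound is trivial unless $\sigma^2\le\lambda(\mathbf\Phi)$, so assume this. Among the classes with $\psi_m(\mathbf y)\le T^2$, select one with the least $\det\mathbf C_m$ and output $\mathbf r_m(\mathbf y)$. If there is none, output $\mathbf 0$. The output always has norm at most $CT$.

Condition on class $k$. The vector $\mathbf g+\mathbf B_k^{-1}\mathbf w$ has covariance at most $2\mathbf I$, so $\mathbb P(\psi_k(\mathbf y)>T^2)\le2^{s/2}e^{-T^2/8}$. By the Cauchy–Schwarz inequality, this event contributes at most $Ce^{-T^2/20}$.

Outside this event some class $m$ is selected, and the squared error is at most
$$2\|\mathbf A_k\mathbf B_k^{-1}\mathbf w\|^2+2\|\mathbf r_k(\mathbf y)-\mathbf r_m(\mathbf y)\|^2.$$
The first term has mean at most $C\sigma^2/\lambda(\mathbf\Phi)$. The second is at most $CT^2$, and it is zero if $S_m=S_k$.

Selecting $m$ requires $\det\mathbf C_m\le\det\mathbf C_k$. By (9), it also requires $d_{km}\le2T$ and $\mathbf y\in\Omega_{2T}$. The density of $\mathbf y$ is at most $(\det\mathbf C_k)^{-1/2}$. By (10), $m$ is therefore selected with probability at most $CT^s\kappa_{km}$. Summing over $m$ and $k$ gives (5). ∎

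We also use effective quantifier elimination, in the following form.

**Lemma 4** ([19, Theorem 14.16]). *Let a set in at most three real variables be defined by existentially quantifying $r$ further variables in a Boolean combination of sign conditions on polynomials of degree at most $\Delta$, where $\Delta\ge2$. Then the set has a quantifier-free description by polynomials of degree $\Delta^{O(r)}$. If the input coefficients are integers of bit size $b$, the output coefficients are integers of bit size $b\Delta^{O(r)}$.*

In particular, every boundary point of such a set is a zero of one of the nonzero output polynomials.

## Appendix B: Proof of Theorem 3

For $0<\sigma<1$ and $\Lambda\ge2$, let
$$G(\sigma,\Lambda)=\inf_{\mathbf\Phi}\max\{\sigma^2/\lambda(\mathbf\Phi),\ \kappa(\mathbf\Phi,\Lambda)\},$$
where the infimum is over regular kernels that meet the power constraint. Then $c\sigma^2\le G\le C$, and $G$ is nondecreasing in $\Lambda$. It is continuous in $\sigma$, because
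$$G(\sigma,\Lambda)\le G(\sigma',\Lambda)\le(\sigma'/\sigma)^2G(\sigma,\Lambda)\qquad(\sigma\le\sigma').$$
Lemmas 1 and 2 give
$$ce^{-\Lambda^2/2}G(\sigma,\Lambda)\le\mathrm{MMSE}_s^\star(\sigma^2)\le C\big(T^{s+2}G(\sigma,2T)+e^{-T^2/20}\big).\tag{11}$$

Consider the set of $(\sigma,\Lambda,t)$ for which some admissible kernel makes the above maximum at most $t$. After clearing determinants, it is defined by $sn$ quantified variables and polynomials of degree $O(s)$. The point $(\sigma,\Lambda,G(\sigma,\Lambda))$ lies on its boundary. By Lemma 4, it satisfies one of finitely many nontrivial equations
$$\sum_{i,j}b_{ij}(\Lambda)\,\sigma^iG^j=0,$$
each of degree at most $D=(s+1)^{O(sn)}$.

For large $\Lambda$, every nonzero polynomial $b_{ij}$ has modulus between $\Lambda^{-C}$ and $\Lambda^C$. The two largest terms of a vanishing sum are within a factor $(D+1)^2$ of each other. Hence, for some $(i,j)\ne(i',j')$,
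$$|(i-i')\log\sigma+(j-j')\log G|\le C\log\Lambda .$$
Let $\sigma\le\Lambda^{-C'}$ with $C'$ large. Then $j\ne j'$, and so
$$\Lambda^{-C}\sigma^\beta\le G(\sigma,\Lambda)\le\Lambda^C\sigma^\beta\tag{12}$$
for a fraction $\beta$ whose numerator and denominator have modulus at most $D$.

If $C'$ is large enough, the ranges (12) for different fractions are disjoint. By continuity in $\sigma$, the fraction $\beta$ then depends only on $\Lambda$. It is nonincreasing in $\Lambda$ and takes finitely many values. So it equals a constant $\alpha\in[0,2]$ for all $\Lambda\ge\Lambda_1$. Taking $\Lambda=\Lambda_1$ and $T=\log(1/\sigma)$ in (11) proves the stated bounds.

Finally, the power constraint gives $\kappa_{km}\ge c\lambda(\mathbf\Phi)^{s/2}$. Any kernel with $\kappa(\mathbf\Phi,\Lambda_1)>0$ therefore has
$$\max\{\sigma^2/\lambda(\mathbf\Phi),\ \kappa(\mathbf\Phi,\Lambda_1)\}\ge c\,\sigma^{2s/(s+2)}.$$
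If $\alpha>2s/(s+2)$, some kernel must thus have $\kappa(\mathbf\Phi,\Lambda_1)=0$. Keeping that kernel fixed gives $G(\sigma,\Lambda_1)=O(\sigma^2)$, so $\alpha=2$. ∎

## Appendix C: Proof of Theorem 4

The mixture forces every good kernel to choose a small number $\tau$. Confusion between classes then costs $\tau^{sQ}$, while noise costs $\sigma^2/\tau^{2P}$.

### A. Construction of the source

The coordinate vectors of the signal space are of three kinds: frame vectors $\mathbf a_1,\dots,\mathbf a_s$, *symbols* introduced below, and one vector $\mathbf o_\gamma$ for each gadget $\gamma$.

One class will have the factor $[\mathbf a_1\cdots\mathbf a_s]$, so $\mathbf F=\mathbf\Phi[\mathbf a_1\cdots\mathbf a_s]$ is invertible for every regular kernel. For a symbol $\mathbf u$, write
$$\tilde{\mathbf u}=\mathbf F^{-1}\mathbf\Phi\mathbf u=(u_1,\dots,u_s)^\top .$$

A *test* $(\mathbf U;\mathbf v)$ is a gadget whose two classes have the common factor $\mathbf U$ and the means $\mathbf o_\gamma$ and $\mathbf o_\gamma+\mathbf v$. It has
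$$\kappa=2^{-s/2},\qquad\sqrt2\,d=\|(\mathbf\Phi\mathbf U)^{-1}\mathbf\Phi\mathbf v\|.$$

*Size tests.* For every symbol $\mathbf u$ and every $i$, include the test $([\mathbf u,(\mathbf a_l)_{l\ne i}];\mathbf a_i)$. Its offset satisfies
$$2d^2=\Big(1+\sum_{l\ne i}u_l^2\Big)\Big/u_i^2.\tag{13}$$

*Comparisons.* Let $i\ne j$, and let $\mathbf p$ be a symbol or zero. Define
$$L(\mathbf u)=(1+p_j)u_i-p_iu_j .$$
For distinct symbols $\mathbf u,\mathbf v$ other than $\mathbf p$, the comparison $\mathbf u\prec_L\mathbf v$ is the test
$$\big([\mathbf u,\ \mathbf a_j+\mathbf p,\ (\mathbf a_l)_{l\ne i,j}];\ \mathbf v\big).$$
When $\mathbf p=\mathbf 0$ we have $L(\mathbf u)=u_i$, and we write $\mathbf u\prec_i\mathbf v$.

The matrix $\mathbf F^{-1}\mathbf\Phi\mathbf U$ of this test has determinant $\pm L(\mathbf u)$. When $\tilde{\mathbf v}$ is expanded in its columns, the coefficient of $\tilde{\mathbf u}$ is $\rho=L(\mathbf v)/L(\mathbf u)$. Suppose that every symbol has $\|\tilde{\mathbf u}\|\le1/10$. Then $\|\tilde{\mathbf v}-\rho\tilde{\mathbf u}\|\le(1+|\rho|)/10$, and the remaining columns have least singular value at least $9/10$. Consequently,
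$$|\rho|\le\sqrt2\,d\le2|\rho|+1.\tag{14}$$

*Multipliers.* A *register of type $i$* is a symbol $\mathbf u$ regarded as holding the value $|u_i|$. A multiplier takes registers $\mathbf u$ and $\mathbf v$ of types $i\neq j$. It introduces new symbols $\mathbf p,\mathbf q,\mathbf z$, and its output is $\mathbf z$, of type $i$. With $L$ defined by $i,j,\mathbf p$, it contains the comparisons
$$\mathbf q\prec_i\mathbf z,\qquad\mathbf z\prec_j\mathbf q,$$
together with one of the following two sets:
$$\begin{aligned}\text{upper multiplier:}&\quad\mathbf p\prec_i\mathbf u,\quad\mathbf q\prec_j\mathbf v,\quad\mathbf z\prec_L\mathbf q;\\ \text{lower multiplier:}&\quad\mathbf u\prec_i\mathbf p,\quad\mathbf v\prec_j\mathbf q,\quad\mathbf q\prec_L\mathbf z.\end{aligned}$$

*Powers.* Start with one symbol $\mathbf b$, used as a register of every type, and put $\tau=|b_1\cdots b_s|$. For each $i$, multiply $|b_i|$ successively by the other $|b_j|$. This gives a register of each type with nominal value $\tau$.

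From registers of all types for $\tau^m$ and $\tau^{m'}$, a further $s$ multipliers give registers of all types for $\tau^{m+m'}$. By binary powering, build registers for $\tau^P$ using only upper multipliers. Separately, build registers $\mathbf z^{(1)},\dots,\mathbf z^{(s)}$ for $\tau^Q$ using only lower multipliers, with $\mathbf z^{(i)}$ of type $i$. All nominal exponents lie in $[1/s,P]$.

*The final gadget.* Add symbols $\mathbf h^{(1)},\dots,\mathbf h^{(s)}$ and the comparisons
$$\mathbf z^{(i)}\prec_i\mathbf h^{(i)},\qquad\mathbf h^{(l)}\prec_i\mathbf h^{(i)}\quad(l\ne i).$$
The final gadget has two classes with the common mean $\mathbf o_\gamma$ and the factors $[\mathbf a_1\cdots\mathbf a_s]$ and $[\mathbf h^{(1)}\cdots\mathbf h^{(s)}]$. Put $\tilde{\mathbf H}=[\tilde{\mathbf h}^{(1)}\cdots\tilde{\mathbf h}^{(s)}]$. This gadget has $d=0$. When every symbol has $\|\tilde{\mathbf u}\|\le1/10$, its volume ratio satisfies
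$$2^{-s}|\det\tilde{\mathbf H}|\le\kappa\le|\det\tilde{\mathbf H}|.\tag{15}$$

Give all classes equal weight. The claims about $n$, $K$, the entries and the second moment follow directly from the construction.

### B. Lower bound

For fixed $s$, there are finitely many gadgets up to isometry. By (4), if $c_s\le1/2$ is small enough, a regular kernel with MMSE below $c_s/K$ has an offset larger than any prescribed constant in every test.

Summing $u_i^2\le(1+\|\tilde{\mathbf u}\|^2)/(2d^2)$ from (13) over $i$ then gives $\|\tilde{\mathbf u}\|\le1/10$ for every symbol. By (14), every comparison $\mathbf u\prec_L\mathbf v$ satisfies
$$|L(\mathbf u)|\le\theta|L(\mathbf v)|,\qquad\theta=1/(10s).$$

In either multiplier, $|q_i|\le\theta|z_i|$ and $|z_j|\le\theta|q_j|$. In an upper multiplier, $|L(\mathbf z)|\le\theta|L(\mathbf q)|$ therefore gives
$$(1+p_j)(1-\theta^2)|z_i|\le2\theta|p_iq_j|,\qquad\text{so}\qquad|z_i|\le|p_iq_j|\le|u_iv_j|.$$
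In a lower multiplier, $|L(\mathbf q)|\le\theta|L(\mathbf z)|$ gives
$$(1-\theta^2)|p_iq_j|\le2\theta(1+p_j)|z_i|,\qquad\text{so}\qquad|z_i|\ge|p_iq_j|\ge|u_iv_j|.$$
By induction, the final upper registers hold at most $\tau^P$, and the final lower registers hold at least $\tau^Q$.

In each row of $\tilde{\mathbf H}$, the diagonal entry has modulus at least $\tau^Q$, and the other entries are at most $\theta$ times as large. Thus $|\det\tilde{\mathbf H}|\ge2^{-s}\tau^{sQ}$. By (4) and (15),
$$\mathrm{MMSE}\ge c\,\tau^{sQ}/K.\tag{16}$$

Next, let $\mathbf z$ be the final upper register of type $1$. One of its size tests has the factor $[\mathbf z,\mathbf a_2,\dots,\mathbf a_s]$, whose columns are orthonormal. Moreover,
$$\mathbf\Phi\Big(\mathbf z-\sum_{l\ge2}z_l\mathbf a_l\Big)=z_1\mathbf\Phi\mathbf a_1 .$$
Under the power constraint, this class has $\lambda_{\min}(\mathbf C_k)\le s\tau^{2P}$. By (3),
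$$\mathrm{MMSE}\ge\frac1K\cdot\frac{\sigma^2}{\sigma^2+s\tau^{2P}}.\tag{17}$$

Put $\tau_0=\sigma^{2/(sQ+2P)}$. Use (16) if $\tau\ge\tau_0$ and (17) otherwise. For small $\sigma$, both cases give $\mathrm{MMSE}\ge c\tau_0^{sQ}/K$. Hence $\alpha\le2sQ/(sQ+2P)$.

Since $c_s\le1/2$ and $\tau\le10^{-s}$, inequality (17) also forces $\sigma^2\le s\tau^{2P}\le10^{-P}$. This proves (8).

To obtain $\alpha=0$, add two symbols with their size tests and both comparisons $\mathbf u\prec_1\mathbf v$ and $\mathbf v\prec_1\mathbf u$. A regular kernel has $u_1\ne0$, so it cannot satisfy both. The MMSE of this enlarged mixture is therefore always at least $c_s/K$.

### C. Upper bound

Let $\sigma\to0$, and now put $T=\log(1/\sigma)$, $\theta=T^{-2}$ and $\tau=\tau_0$. Write $\mathbf 1$ for the all-ones vector. We specify the kernel on each coordinate vector, starting with
$$\mathbf F=\mathbf I,\qquad\mathbf\Phi\mathbf o_\gamma=\gamma T^2\mathbf e_1,\qquad\tilde{\mathbf b}=\tau^{1/s}\mathbf 1 .$$
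For a multiplier with input values $X=u_i$ and $Y=v_j$, assign the following values.

| | $\tilde{\mathbf p}$ | $\tilde{\mathbf z}$ | $q_i$ | $q_l$ for $l\ne i$ |
|---|---|---|---|---|
| upper | $\theta X\mathbf 1$ | $\theta^3XY\mathbf 1$ | $\theta^4XY$ | $\theta Y$ |
| lower | $\theta^{-1}X\mathbf 1$ | $\theta^{-3}XY\mathbf 1$ | $-\theta^{-2}XY$ | $\theta^{-1}Y$ |

Finally, set $h^{(i)}_i=z_i^{(i)}/\theta$, and $h_i^{(l)}=z_i^{(i)}$ for $l\ne i$.

Each register equals its nominal value times a fixed power of $T$. All coordinates of all symbols have modulus between $\tau^PT^{-C}$ and $\tau^{1/s}T^C$. In both multipliers $L(\mathbf z)=z_i$, while
$$L(\mathbf q)=\begin{cases}-(1+o(1))\,\theta^2XY&\text{in an upper multiplier},\\-(2+o(1))\,\theta^{-2}XY&\text{in a lower multiplier}.\end{cases}$$
Substituting these values shows that every comparison $\mathbf u\prec_L\mathbf v$ has $|L(\mathbf u)|\le3\theta|L(\mathbf v)|$.

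By (13) and (14), every test has $d>2T$ for small $\sigma$. Classes in different gadgets have $d\ge cT^2>2T$, since their projected covariances are bounded. Only the final gadget remains, and (15) gives
$$\kappa(\mathbf\Phi,2T)\le\tau^{sQ}T^C .$$

Each test matrix has bounded entries, and its determinant has modulus at least $\tau^PT^{-C}$. The least singular value of $\tilde{\mathbf H}$ is at least $\tau^QT^{-C}\ge\tau^PT^{-C}$. Rescaling the kernel to meet the power constraint costs only another power of $T$. The rescaled kernel is therefore regular, with $\lambda(\mathbf\Phi)\ge\tau^{2P}T^{-C}$. Lemma 2 yields
$$\mathrm{MMSE}^\star_s(\sigma^2)\le T^C\big(\sigma^2\tau^{-2P}+\tau^{sQ}\big)=2T^C\sigma^{2sQ/(sQ+2P)}.$$
Together with the lower bound, this gives $\alpha=2sQ/(sQ+2P)$. ∎
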